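\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Test}{\textup{\texttt{BalVerify}}}
\newcommand{\Bal}{\textup{\texttt{Balance}}}
\newcommand{\En}{\textup{\texttt{Energy}}}

\title{The Optimal Sample Complexity of Testing Survey Credibility\\ for $\ell_1$-Bounded Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

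\begin{document}
\maketitle

\begin{abstract}
A survey is credible for regression if the model fitted on it is close to the best model for the population. Basu et al.\ (2024) proposed a tester for this property in $\ell_1$-bounded linear regression. It needs the survey and the population to share their noise variance. It is guaranteed to reject only as the survey size tends to infinity, and only at distances that exceed the tolerance by twice the noise level. We determine, up to universal constants, how many validation samples are needed to distinguish distance at most $\kappa$ from distance at least $\kappa+\eps$ with error probability $\delta$. For dimension $d$, coefficient bound $R\le1$ and data bounded by one, put $L=\log(1/\delta)$, $\gamma=\eps(2\kappa+\eps)$ and $N=R^2\gamma^{-2}\log(1+\gamma\sqrt{dL}/R^2)$. With no assumption on the survey, arbitrary covariates and heteroscedastic noise, the answer is $\Theta(L/\eps^2+N)$. With a shared noise variance, it becomes $\Theta(L/\eps^2+\min\{N,L/\gamma^2\})$ once the survey has order $N$ records, and smaller surveys give no improvement. The tester runs in polynomial time. Its main ingredient is a version of Spencer's discrepancy theorem for sequential prediction. This yields an estimator of the explained variance with error $O(\sqrt{\log(2+d/n)/n})$ for every bounded design.
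\end{abstract}

\section{Introduction}

Large surveys are often collected under conditions that may bias them. \citet{basu24} suggested auditing such a survey by the regression model that it produces. One draws a small validation sample from the population and decides whether the survey's model is close to the population's. Validation samples are expensive, so their number is the main cost of the audit.

Their tester, \texttt{SurVerify}, compares the loss of the survey's model on the two data sets. This is informative only if the noise variance is the same in both. Yet a careless survey may well be noisier than the population, and the extra noise can hide a wrong model. Even with equal variances, the analysis leaves a range of distances, of width twice the noise level, in which nothing is guaranteed. A later tester \citep{basu25} is two-sided, but it still needs equal variances and a large survey, and it treats one fixed ratio between the two thresholds. This leads to two questions.

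\begin{center}
\textit{How many validation samples does a credibility test need, at any given tolerance?}\\[3pt]
\textit{How much does a shared noise variance help, and how large must the survey be to exploit it?}
\end{center}

We answer both up to universal constants.

\subsection{Problem Formulation}

Let $\F_R=\{x\mapsto\inn{\theta}{x}:\theta\in\R^d,\ \norm{\theta}_1\le R\}$. The population is a distribution $\D^*$ on pairs $(x,y)$, and $f^*\in\F_R$ minimizes the expected squared loss under $\D^*$. The survey $S$ consists of $m$ pairs. Its model $f_S$ is the least squares fit in $\F_R$, with ties resolved by taking the coefficient vector of least Euclidean norm. Credibility is measured by
\[
\Delta=\sqrt{\E_{x\sim\D^*}(f_S(x)-f^*(x))^2}.
\]

\begin{definition}[\textbf{Credibility Tester}]
A tester receives $S$ and $n$ independent samples from $\D^*$, drawn independently of $S$. Given $\kappa\ge0$ and $\eps>0$, it \emph{errs} if it outputs REJECT while $\Delta\le\kappa$, or ACCEPT while $\Delta\ge\kappa+\eps$.
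\end{definition}

\citet{basu24} work with $|y|\le\tau$, $\norm{x}_\infty\le\zeta$ and $R\zeta\le\tau$. We rescale so that $\tau=\zeta=1$ and $0<R\le1$. To return to their units, replace $R$ by $R\zeta/\tau$ and divide distances and noise levels by $\tau$. Since $\Delta\le2R$, we assume $\kappa+\eps\le2R$. The allowed error probability is $\delta\in(0,1/10]$. Throughout,
\begin{equation}\label{eq:N}
L=\log\frac1\delta,\qquad \gamma=(\kappa+\eps)^2-\kappa^2,\qquad
N=\frac{R^2}{\gamma^2}\log\Big(1+\frac{\gamma\sqrt{dL}}{R^2}\Big).
\end{equation}

\subsection{Our Contributions}

We separate the hypothesis on the population from the one that ties the survey to it.

\begin{assumption}[\textbf{Bounded Linear Model}]\label{as:lin}
Under $\D^*$ we have $\norm{x}_\infty\le1$, $|y|\le1$ and $\E[y\mid x]=\inn{\theta^*}{x}$ for some $\theta^*$ with $\norm{\theta^*}_1\le R$.
\end{assumption}

\begin{assumption}[\textbf{Shared Noise Variance}]\label{as:shared}
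The survey consists of independent draws from a distribution $\D_S$ that also satisfies Assumption~\ref{as:lin}, with its own coefficients. Under both distributions, $\Var[y\mid x]$ equals the same unknown constant $\sigma^2$.
\end{assumption}

Together these form the model analyzed by \citet{basu24}. Their proofs identify the second moment of the noise with its conditional variance under both distributions, which makes the noise conditionally centered.

\medskip\noindent\textbf{1. A Two-Sided Tester for Any Survey.}
Under Assumption~\ref{as:lin} alone, our tester \Test{} uses $O(L/\eps^2+N)$ validation samples (Theorem~\ref{thm:upper}). The survey may have any size and any origin, and it may have been privatized.

\medskip\noindent\textbf{2. The Optimal Sample Complexity.}
Under both assumptions, let $n^*(m)$ be the least $n$ for which some tester always errs with probability at most $\delta$. For $d\ge3$ and $\kappa+\eps\le R/8$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
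\begin{equation}\label{eq:main}
n^*(m)\asymp
\begin{cases}
L/\eps^2+N, & m\le cN,\\[2pt]
L/\eps^2+\min\{N,\ L/\gamma^2\}, & m\ge CN.
\end{cases}
\end{equation}
All constants are universal. The first line is also the optimal sample size without Assumption~\ref{as:shared}. Table~\ref{tab:compare} compares these bounds with earlier ones.

\medskip\noindent\textbf{3. Estimation by Discrepancy Minimization.}
Noise typically has inner product of order $\sqrt{n\log d}$ with some column of an $n\times d$ design, and this factor enters Lasso-based variance estimates. We show that responses can be predicted one at a time, in a suitable order, so that the residuals have inner product $O(\sqrt{n\log(2+d/n)})$ with every column (Theorem~\ref{thm:balance}). This gives the sharp logarithm in $N$ for arbitrary covariates.

\begin{table}[h]
\centering\small
\caption{Credibility testers for $\F_1$. The guarantee of \citet{basu25} is phrased for the population-level fit of $\D_S$ in place of $f_S$.}\label{tab:compare}
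\begin{tabular}{lllll}
\toprule
 & Rejects beyond & Shared variance & Survey size & Validation samples\\
\midrule
\citet{basu24} & $\kappa+2\eps+2\sigma$ & needed & $m\to\infty$ & $O(L/\eps^2)$\\
\citet{basu25} & $\kappa+\eps=\sqrt5\,\kappa$ & needed & large & $O(L/\gamma^2)$\\
This paper & any $\kappa+\eps$ & not needed & any & $\Theta(L/\eps^2+N)$\\
This paper & any $\kappa+\eps$ & needed & $m\ge CN$ & $\Theta(L/\eps^2+\min\{N,L/\gamma^2\})$\\
\bottomrule
\end{tabular}
\end{table}

Appendix~\ref{app:related} discusses related work and the origins of the techniques. Complete proofs are in Appendices~\ref{app:test} and~\ref{app:est}.

\section{Notations and Preliminaries}

\textbf{Notations.} The letters $c,C,C_1$ denote positive universal constants whose values may change between statements. Logarithms are natural, and $\norm{\cdot}$ is the Euclidean norm. The $j$th column of a matrix $X$ is $X_j$, and $e_i$ is the $i$th standard basis vector. For a vector $a$ and an index set $I$, the vector $a_I$ agrees with $a$ on $I$ and is zero elsewhere. Running times count operations on real numbers. Ties between indices are resolved in favor of the smallest.

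We use three standard inequalities. For the first two, see \citet[Chapter 2]{blm13}. The third follows from \citet[Theorem 1.1]{rv13}.

\begin{lemma}[\textbf{Concentration}]\label{lem:conc}
Let $t>0$.
\begin{enumerate}
\item (Hoeffding) If $Y\in[-1,1]$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\item (Bernstein) With probability at least $1-2e^{-t}$, the average of $n$ independent copies of $W\in[0,4]$ is within $C(\sqrt{t\,\E W/n}+t/n)$ of $\E W$.
\item (Hanson--Wright) Let $\xi$ have independent centered entries in $[-2,2]$, and let $A$ have zero diagonal. With probability at least $1-2e^{-t}$, we have $|\xi^\top A\xi|\le C(\norm{A}_F\sqrt t+\norm{A}_{\rm op}\,t)$.
\end{enumerate}
\end{lemma}

\section{\Test: An Optimal Tester}\label{sec:test}

Algorithm~\ref{alg:test} estimates $\Delta^2$ and compares the estimate with the midpoint of $\kappa^2$ and $(\kappa+\eps)^2$. It calls the subroutine $\En(X,Y)$ of Section~\ref{sec:est}, which estimates $\norm{\E[Y\mid X]}^2$ in a bounded linear model without knowing the noise variance.

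\begin{algorithm}[h]
\caption{\Test$(S,\D^*,n,\kappa,\eps,\delta,R,\text{mode})$}\label{alg:test}
\begin{algorithmic}[1]
\State Fit $f_S$. Draw $(x_1,y_1),\dots,(x_n,y_n)$ from $\D^*$, and let $X$ have rows $x_i$.
\If{the mode is \emph{direct}}
  \State $Y_i\gets(y_i-f_S(x_i))/2$ for $i\in[n]$
  \State $V\gets\frac4n\En(X,Y)$
\Else\Comment{\emph{shared} mode}
  \State $\hat\sigma^2\gets\frac1m\big(\norm{Y^S}^2-\En(X^S,Y^S)\big)$, where $X^S,Y^S$ hold the survey's covariates and responses
  \State $V\gets\frac1n\sum_{i}(y_i-f_S(x_i))^2-\hat\sigma^2$
\EndIf
\State Output REJECT if $V>\kappa^2+\gamma/2$, and ACCEPT otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{High-level Overview of the Correctness of \Test.}
On the validation sample, the residual $y-f_S(x)$ follows a linear model whose explained second moment is exactly $\Delta^2$. The direct mode estimates this quantity. The shared mode uses the identity $\E(y-f_S(x))^2=\Delta^2+\sigma^2$, as do \citet{basu25}, and estimates $\sigma^2$ from the survey. In both modes one explained second moment must be estimated to accuracy of order $\gamma$. The cost $N$ of doing so is paid in validation samples in the first mode and in survey records in the second.

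\begin{theorem}[\textbf{Correctness of \Test}]\label{thm:upper}
Suppose that Assumption~\ref{as:lin} holds. Given $f_S$, \Test{} runs in time polynomial in $n,m,d$. It errs with probability at most $\delta$ in each of the following cases.
\begin{enumerate}
\item The mode is direct, the survey is arbitrary, and $n\ge C(L/\eps^2+N)$.
\item The mode is shared, Assumption~\ref{as:shared} holds, $m\ge C(N+L/\gamma^2)$, and $n\ge C(L/\eps^2+\sigma^2L/\gamma^2)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Optimality of \Test}]\label{thm:lower}
Let $d\ge3$ and $\kappa+\eps\le R/8$. Suppose that a tester errs with probability at most $\delta$ whenever Assumptions~\ref{as:lin} and~\ref{as:shared} hold.
\begin{enumerate}
\item For every survey size $m$, it needs $n\ge c\,(L/\eps^2+\min\{N,L/\gamma^2\})$.
\item If $m\le cN$, it needs $n\ge c\,(L/\eps^2+N)$.
\end{enumerate}
\end{theorem}

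The upper bounds in \eqref{eq:main} follow because $\sigma\le1$. Use the shared mode when $L/\gamma^2\le N$ and the survey is large enough, and the direct mode otherwise.

\begin{remark}[Comparison with \texttt{SurVerify}]
Since $\gamma\ge\eps(\kappa+\eps)$, the shared mode uses $O(L/\eps^2)$ samples whenever $\kappa+\eps\ge\sigma$. This covers every pair of thresholds to which the rejection guarantee of \citet[Theorem 8]{basu24} applies, and it does so with a finite survey. Theorem~\ref{thm:lower} shows that $O(L/\eps^2)$ samples cannot suffice for all thresholds.
\end{remark}

\begin{remark}[Gain over the Dimension-Free Rate]
Take $R=1$ and $\kappa\asymp\eps$, where \citet{basu25} use order $L\eps^{-4}$ samples. For $d\le\eps^{-4}/L$, the direct mode uses $O((\sqrt{dL}+L)/\eps^2)$ samples and does not need Assumption~\ref{as:shared}. For example, when $d=\eps^{-2}$ and $\delta$ is fixed, the sample size drops from order $\eps^{-4}$ to order $\eps^{-3}$. In any dimension, the coefficient of $\eps^{-4}$ grows only like $\log L$ as $\delta\to0$.
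\end{remark}

\begin{remark}[Private Surveys]
The proof for the direct mode uses only that $f_S$ is a fixed member of $\F_R$. It therefore applies to a model learned from a locally private survey, such as the output of \texttt{LASSO-SEN} \citep{basu24}, with $\Delta$ denoting that model's distance from $f^*$. The privacy parameters affect neither the threshold nor the sample size. As in that paper, the validation sample is not privatized.
\end{remark}

\section{Balancing Residuals and Estimating Explained Variance}\label{sec:est}

Fix $X\in[-1,1]^{n\times d}$. Let $Y\in[-1,1]^n$ have independent entries and mean $\mu=X\beta$, where $\norm{\beta}_1\le R$, and put $\xi=Y-\mu$. Every vector $p$ satisfies
\[
\inn{p}{Y}-\norm{\mu}^2=-\inn{X^\top(Y-p)}{\beta}+\inn{\xi}{\mu+p}.
\]
The first term is small if the residual $Y-p$ is nearly orthogonal to every column. The second is a martingale if each $p_i$ is fixed before $Y_i$ is read. We construct a vector $p$ with both properties, apart from a few entries of $Y$ that are left unread.

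\subsection{Prediction with Balanced Residuals}

Algorithm~\ref{alg:bal} maintains the set $U$ of unread indices. After reading a response, it changes the predictions on the remaining unread indices so that the most unbalanced columns are unaffected. The potential, the orthogonality constraints and the halving phases are adapted from the algorithm of \citet{lrr17} for the theorem of \citet{spencer85}. Here the algorithm chooses only the direction of a step. Its sign and length are dictated by the data.

\begin{algorithm}[h]
\caption{\Bal$(X,Y,q,\Lambda)$}\label{alg:bal}
\begin{algorithmic}[1]
\State $U\gets[n]$, \ $p\gets0\in\R^n$
\While{$|U|\ge1/q$}\Comment{one phase}
  \State $r\gets|U|$, \ $k\gets\lfloor qr\rfloor$, \ $\eta\gets\frac16\sqrt{\Lambda/r}$, \ $s\gets0\in\R^d$
  \For{$\lceil r/2\rceil$ steps}
    \State $J\gets$ the $\min\{k,d\}$ indices $j$ with the largest $|s_j|$
    \State $w_j\gets\cosh(\eta s_j)/\sum_l\cosh(\eta s_l)$ for $j\in[d]$
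    \State $\mathcal V\gets\{v\in\R^n:\ v=v_U,\ v\perp p,\ v\perp\sum_j\sinh(\eta s_j)X_j,\ v\perp X_j\text{ for all }j\in J\}$
    \State $P\gets$ the orthogonal projector onto $\mathcal V$
    \State Choose $i\in U$ minimizing $(1-P_{ii})/(6q)+\sum_jw_j(PX_j)_i^2$, and set $v\gets Pe_i/P_{ii}$\label{line:pivot}
    \State Read $Y_i$. Set $p\gets p-Y_i(v-e_i)$, \ $s\gets s+Y_iX^\top v$, \ $U\gets U\setminus\{i\}$
  \EndFor
\EndWhile
\State\Return $p$
\end{algorithmic}
\end{algorithm}

For a vector $a\in\R^n$, write $a^\circ=a_{[n]\setminus U}$ for its restriction to the indices already read.

\begin{theorem}[\textbf{Balanced Prediction}]\label{thm:balance}
Let $0<q\le1/24$ and $\log(e+d/(qn))\le\Lambda\le1/q$. For every $X\in[-1,1]^{n\times d}$ and $Y\in[-1,1]^n$, \Bal{} is well defined, and $p_i$ never changes once $i$ has been chosen in Line~\ref{line:pivot}. At termination, $|U|<1/q$ and
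\[
\norm{X^\top(Y^\circ-p)}_\infty\le120\sqrt{n\Lambda},\qquad
\norm{p}^2\le2\inn{p}{Y^\circ}+24qn .
\]
\end{theorem}

\noindent\textit{Proof Sketch.} The subspace $\mathcal V$ has small codimension in $\R^U$, so $v$ can be chosen close to $e_i$. The potential $\sum_j\cosh(\eta s_j)$ then grows only through second-order terms. It controls every $s_j$ outside $J$, and those in $J$ do not move. The constraint $v\perp p$ gives the bound on $\norm p$.

\subsection{Estimating the Explained Variance}

For an input with $n\ge1$ rows, put
\begin{equation}\label{eq:par}
\ell=\log\Big(e+\frac{dL}{R^2n}\Big),\qquad q=\frac1{24}\min\Big\{\frac{R^2}{L},\frac1\ell\Big\},\qquad
B(X,Y)=\inn{\Bal(X,Y,q,5\ell)}{Y}.
\end{equation}
Set $B=0$ on an empty input. In high dimension, $B$ is our estimator. In low dimension we use the leave-one-out estimator of \citet{kss20} on the rows of small leverage, and $B$ on the remaining rows.

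\begin{algorithm}[h]
\caption{\En$(X,Y)$, with parameters $R$ and $L$}\label{alg:energy}
\begin{algorithmic}[1]
\If{$dL\ge R^2n$} \Return $B(X,Y)$
\EndIf
\State $H\gets$ the orthogonal projector onto the column space of $X$, \ $I\gets\{i:H_{ii}\le1/2\}$
\State $(X',Y')\gets$ the rows of $(X,Y)$ outside $I$
\State\Return $\sum_{i\in I}\sum_{l\ne i}H_{il}Y_iY_l/(1-H_{ii})+B(X',Y')$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Estimation Error of \En}]\label{thm:energy}
Let $T=\En(X,Y)$ and
\[
\psi(n)=R\sqrt{\frac1n\log\Big(1+\frac{dL}{R^2n}\Big)} .
\]
\begin{enumerate}
\item For every fixed design as above, with probability at least $1-\delta/20$,
\[
\big|T-\norm\mu^2\big|\le C\big(\norm\mu\sqrt L+L+n\psi(n)\big).
\]
\item Let the rows of $(X,Y)$ be independent draws from a distribution satisfying Assumption~\ref{as:lin} with coefficients $\beta$, and let $Q=\E\inn\beta x^2$. With probability at least $1-\delta/10$,
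\[
|T/n-Q|\le C\big(\sqrt{QL/n}+L/n+\psi(n)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Noise Variance Estimation]
For fixed $\delta$, Theorem~\ref{thm:energy} and Hoeffding's inequality show that $(\norm Y^2-T)/n$ estimates the average noise variance with error $O(\sqrt{\log(2+d/n)/n})$. \citet{yb19} obtain the rate $\sqrt{\log(d)/n}$ for homoscedastic noise and leave open whether it is the best possible without conditions on the design. For bounded data, the logarithm is thus unnecessary whenever $d=O(n)$, even if the columns of $X$ span $\R^n$.
\end{remark}

\section{Conclusion}

We have determined the validation cost of credibility testing for $\ell_1$-bounded regression in terms of $d,R,\kappa,\eps$ and $\delta$. We have also located, up to a constant factor, the survey size at which a shared noise variance starts to help. The lower bounds are worst-case over the noise level and the covariate distributions. The upper bounds use a linear conditional mean, and they do not cover noise that is merely uncorrelated with the covariates. The constants are not optimized, and we report no experiments. Optimal rates for misspecified models and for privatized validation samples are natural next questions.

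\appendix

\section{Related Work}\label{app:related}

\subsection{Testing and Estimating Signal Strength}

The closest works are \citet{basu24,basu25}, which introduced the problem and the comparison of losses. The direct mode treats credibility testing as estimation of a quadratic functional. Rates of the shape of $N$ are familiar from the Gaussian sequence model \citep{baraud02,cct17}, and from sparse regression under distributional conditions on the design \citep{itv10,ccctw18}. \citet{vg18} and \citet{kv18} estimate explained variance in high dimension and study the role of the design covariance. For arbitrary designs, \citet{yb19} use the optimal value of the Lasso. \citet{kss20} allow heteroscedastic noise when the leverages are bounded away from one. Theorem~\ref{thm:energy} needs no condition on covariance or leverage.

Our lower bound uses the second-moment method with sparse priors, as in these works. Lowering the noise variance to conceal a signal is also an established device \citep{itv10,verzelen12}. We apply it to the survey and the population together. Response probabilities that are quadratic in the regression function also appear in \citet{al26}.

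\subsection{Discrepancy Minimization}

\citet{spencer85} showed that for $d\ge n$ there is a sign vector $\chi$ with $\norm{X^\top\chi}_\infty=O(\sqrt{n\log(2d/n)})$. \citet{lm15} find one by walking orthogonally to the nearly violated constraints, and \citet{lrr17} do so deterministically with exponential weights. Normalizing a direction to equal one at a pivot coordinate comes from the Gram--Schmidt walk \citep{bdgl18}. \Bal{} combines these ideas. What it adds is a pivot rule that keeps each step close to a coordinate vector, so that the output is a sequence of predictions of small norm.

\section{Proofs of Section~\ref{sec:test}: Testing Credibility}\label{app:test}

\subsection{Proof of Theorem~\ref{thm:upper}: Correctness of \Test}

We use Theorem~\ref{thm:energy}, which is proved independently in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:psi}
If $a\ge1$ and $n\ge aN$, then $\psi(n)\le\gamma\sqrt{2/a}$.
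\end{lemma}

\begin{proof}
Put $u=\gamma\sqrt{dL}/R^2$. Since $\log(1+u)\ge u/(1+u)$,
\[
1+\frac{dL}{R^2n}\le1+\frac{u^2}{\log(1+u)}\le1+u(1+u)\le(1+u)^2 .
\]
Hence $\psi(n)^2\le2R^2\log(1+u)/(aN)=2\gamma^2/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The tester does not err if
\begin{equation}\label{eq:good}
|V-\Delta^2|\le\eps\Delta/8+\gamma/4 .
\end{equation}
To see this, note that $\eps(\kappa+\eps)\le\gamma$. If $\Delta\le\kappa$, then \eqref{eq:good} gives $V\le\kappa^2+3\gamma/8$. The function $\Delta^2-\eps\Delta/8$ increases on $[\eps,\infty)$. So if $\Delta\ge\kappa+\eps$, then $V\ge(\kappa+\eps)^2-3\gamma/8=\kappa^2+5\gamma/8$.

\paragraph{Proof of the First Part.}
Fix $S$, and let $\theta_S$ be the coefficient vector of $f_S$. The pairs $(x_i,Y_i)$ satisfy Assumption~\ref{as:lin} with $\beta=(\theta^*-\theta_S)/2$ and $Q=\Delta^2/4$. By Theorem~\ref{thm:energy}, with probability at least $1-\delta$,
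\[
|V-\Delta^2|\le C_1\big(\Delta\sqrt{L/n}+L/n+\psi(n)\big).
\]
If $n\ge C(L/\eps^2+N)$, the three terms in parentheses are at most $\eps\Delta/\sqrt C$, $\gamma/C$ and $\gamma\sqrt{2/C}$, respectively. This gives \eqref{eq:good} when $C$ is large enough.

\paragraph{Proof of the Second Part.}
Under $\D_S$ we have $\E y^2=\sigma^2+Q_S$, where $Q_S=\E(\E[y\mid x])^2\le1$. Apply Theorem~\ref{thm:energy} to the survey, and Bernstein's inequality with $t=4L$ to $y^2$. With probability at least $1-\delta/2$,
\[
|\hat\sigma^2-\sigma^2|\le C_1\big(\sqrt{L/m}+L/m+\psi(m)\big)\le\gamma/8 .
\]
The last step uses $m\ge C(N+L/\gamma^2)$, Lemma~\ref{lem:psi} and $\gamma\le4$.

Given $S$, the validation losses $(y_i-f_S(x_i))^2$ are independent, lie in $[0,4]$ and have mean $\Delta^2+\sigma^2$. With probability at least $1-\delta/2$, their average differs from this mean by at most
\[
C_1\big((\Delta+\sigma)\sqrt{L/n}+L/n\big)\le\eps\Delta/8+\gamma/8 .
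\]
The two bounds give \eqref{eq:good}.

For the running time, a call to \En{} takes at most one step of \Bal{} per row. Each step, like the computation of $H$, consists of a projection and a few matrix products.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Optimality of \Test}

\paragraph{The Instances.}
Put $D=\lfloor(d-1)/2\rfloor\ge d/4$ and $g=4\gamma$. Since $\kappa+\eps\le R/8$, we have $g\le R^2/16\le1/16$. For $|a|\le1/4$ and $0\le b\le1/16$, let $G(a,b)$ be the law on $\{-1,0,1\}$ given by
\[
\Pr(z=\pm1)=\tfrac12\big(\tfrac12-b+a^2\pm a\big),\qquad \Pr(z=0)=\tfrac12+b-a^2 .
\]
These probabilities are positive. The mean is $a$ and the variance is $1/2-b$. The density with respect to $G(0,0)$ is
\[
\phi_{a,b}(z)=1+2az+2(a^2-b)(2z^2-1).
\]
Under $G(0,0)$, the functions $1$, $z$ and $2z^2-1$ are orthogonal, with second moments $1$, $1/2$ and $1$. Therefore
\begin{equation}\label{eq:ip}
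\E_{G(0,0)}[\phi_{a,b}\,\phi_{\tilde a,b}]=1+2a\tilde a+4(a^2-b)(\tilde a^2-b).
\end{equation}

Split the covariates into one coordinate and two blocks of length $D$. Any remaining coordinate is zero. Let $u$ be uniform on $\{\pm1\}^D$. For $w,w'\in\R^D$ of $\ell_1$ norm at most $R/4$, define
\begin{align*}
\D^*:&\quad x=(1,u,0),\quad y=\kappa+z/2,\quad z\mid u\sim G(\inn wu,b),\\
\D_S:&\quad x=(0,0,u),\quad y=z/2,\quad z\mid u\sim G(\inn{w'}u,b).
\end{align*}
Both assumptions hold, with $\theta^*=(\kappa,w/2,0)$ and $\sigma^2=(1/2-b)/4$. The first $1+D$ covariates vanish on the survey, so the minimum-norm fit gives them zero coefficients. Thus $f_S=0$ on the support of $\D^*$, and
\[
\Delta^2=\kappa^2+\norm w^2/4 .
\]

Let $\mathbb P_0$ be the joint law of the survey and the validation sample when $w=w'=0$ and $b=0$. Here $\Delta=\kappa$. Let $\mathbb P_1\ll\mathbb P_0$ be a mixture of instances with $\Delta=\kappa+\eps$, and put $K=\E_0(d\mathbb P_1/d\mathbb P_0)^2$. By the Cauchy--Schwarz inequality,
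$(1-\delta)^2\le\mathbb P_1(\text{REJECT})^2\le K\delta$. Since $\delta\le1/10$,
\begin{equation}\label{eq:K}
K\ge0.81\,e^{L}\ge4e^{L/4}.
\end{equation}
We apply this to three alternatives.

\paragraph{First Alternative: A Shifted Intercept.}
Keep the survey as under $\mathbb P_0$. In the population, draw $z\sim G(2\eps,0)$ independently of $u$. Both assumptions hold with $\theta^*=(\kappa+\eps,0,0)$, so $\Delta=\kappa+\eps$. By \eqref{eq:ip}, $K=(1+8\eps^2+64\eps^4)^n\le e^{9n\eps^2}$. Hence
\begin{equation}\label{eq:first}
n\ge L/(36\eps^2).
\end{equation}

\paragraph{A Sparse Prior.}
Let $k=\min\{D,\lfloor R^2/(16g)\rfloor\}\ge1$ and $M=\lfloor D/k\rfloor\ge D/(2k)$. Fix $k$ disjoint groups of $M$ coordinates. The prior $\pi$ independently chooses one uniform coordinate in each group and gives it the value $\pm\sqrt{g/k}$ with a uniform sign. All other coordinates are zero. For $w\sim\pi$ we have $\norm w_1=\sqrt{gk}\le R/4$ and $\norm w^2=g$, so $\Delta=\kappa+\eps$.

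Let $w,\tilde w$ be independent draws from $\pi$, and put $\rho=\inn w{\tilde w}$. Then $|\rho|\le g\le 1/16$ and
\[
\E_u\big[\inn wu^2\inn{\tilde w}u^2\big]=g^2+2\rho^2-2\sum_jw_j^2\tilde w_j^2\le g^2+2\rho^2 .
\]
Take $a=\inn wu$ and $\tilde a=\inn{\tilde w}u$ in \eqref{eq:ip}, and average over $u$. The result is nonnegative and at most
\[
1+2\rho+8\rho^2+4(g-b)^2\le\exp\big(3|\rho|+4(g-b)^2\big).
\]
The overlap $\rho$ is a sum of $k$ independent variables. Each takes the values $\pm g/k$ with probability $1/(2M)$ apiece, and is zero otherwise. For $\nu\ge0$, symmetry gives
\[
\E e^{3\nu|\rho|}\le2\,\E e^{3\nu\rho}=2\Big(1+\frac{\cosh(3\nu g/k)-1}{M}\Big)^k\le2e^{h(\nu)},
\qquad h(\nu)=\frac kM\Big(\cosh\frac{3\nu g}{k}-1\Big).
\]
Consider $\nu$ samples from either distribution, with its vector $w$ or $w'$ drawn once from $\pi$. The second moment of their likelihood ratio against the null is therefore at most
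\begin{equation}\label{eq:second}
2\exp\big(4\nu(g-b)^2+h(\nu)\big).
\end{equation}

If $h(\nu)\ge L/8$, then $\cosh(3\nu g/k)\ge1+LD/(16k^2)$. Since $\operatorname{arcosh}(1+a)\ge\log(1+\sqrt a)$ for $a\ge0$, this implies
\[
\nu\ge\nu_0:=\frac k{3g}\log\Big(1+\frac{\sqrt{LD}}{4k}\Big).
\]
We compare $\nu_0$ with $N$ in three cases.
\begin{itemize}
\item If $k<D$, then $R^2/(32g)\le k\le R^2/(16g)$. Hence
$\nu_0\ge\frac{R^2}{96g^2}\log(1+4g\sqrt{LD}/R^2)\ge N/1536$.
\item If $k=D\ge L$, use $\log(1+a)\ge a/2$ on $[0,1]$ and $N\le\sqrt{dL}/\gamma\le2\sqrt{DL}/\gamma$. These give $\nu_0\ge\sqrt{DL}/(96\gamma)\ge N/192$.
\item If $k=D<L$, then $N\le2L/\gamma\le2L/\eps^2$. Both parts of the theorem already follow from \eqref{eq:first}.
\end{itemize}
We may thus assume that $\nu_0\ge N/1536$.

\paragraph{Second Alternative: Proof of the First Part.}
Take $w\sim\pi$, $w'=0$ and $b=0$. The survey has the same law as under $\mathbb P_0$. By \eqref{eq:K} and \eqref{eq:second}, $4ng^2+h(n)\ge L/4$. One of the two terms is at least $L/8$, so
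\[
n\ge\min\{L/(512\gamma^2),\ N/1536\}.
\]
Together with \eqref{eq:first}, this proves the first part.

\paragraph{Third Alternative: Proof of the Second Part.}
Draw $w$ and $w'$ independently from $\pi$, and take $b=g$. The survey and the validation sample are independent under the mixture, so \eqref{eq:second} gives $K\le4e^{h(n)+h(m)}$. By \eqref{eq:K}, either $h(n)$ or $h(m)$ is at least $L/8$. Hence $\max\{n,m\}\ge N/1536$. If $m<N/1536$, this bound and \eqref{eq:first} prove the second part.\qed

\section{Proofs of Section~\ref{sec:est}: Balancing and Estimation}\label{app:est}

\subsection{Proof of Theorem~\ref{thm:balance}: Balanced Prediction}

\begin{lemma}[\textbf{One Step}]\label{lem:step}
At every step of \Bal{} we have $P_{ii}\ge1/2$, $v\in\mathcal V$ and $v_i=1$. Moreover, with $z=X^\top v$,
\[
\norm{v-e_i}^2\le24q,\qquad\sum_jw_jz_j^2\le8,\qquad\eta\norm z_\infty\le1 .
\]
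\end{lemma}

\begin{proof}
At the start of each step, $r/2\le|U|\le r$ and $1\le k\le qr$. The subspace $\mathcal V$ has codimension at most $k+2\le3k$ in $\R^U$. Therefore
\[
\sum_{i\in U}(1-P_{ii})\le3k\le6q|U|,\qquad
\sum_{i\in U}\sum_jw_j(PX_j)_i^2=\sum_jw_j\norm{PX_j}^2\le|U| .
\]
The second bound uses $\norm{PX_j}^2\le\norm{(X_j)_U}^2\le|U|$. So the minimum in Line~\ref{line:pivot} is at most $2$. Both summands there are nonnegative, and hence the chosen $i$ satisfies
\[
1-P_{ii}\le12q\le1/2,\qquad\sum_jw_j(PX_j)_i^2\le2 .
\]
By definition, $v\in\mathcal V$, $v_i=1$ and $\norm v^2=1/P_{ii}$. Thus $\norm{v-e_i}^2=(1-P_{ii})/P_{ii}\le24q$. Next, $z_j=(PX_j)_i/P_{ii}$, which gives $\sum_jw_jz_j^2\le8$. Finally, $v-e_i$ is supported on $U$ and $qr\ge1$, so
\[
|z_j|\le1+\sqrt r\,\norm{v-e_i}\le1+\sqrt{24qr}\le6\sqrt{qr}.
\]
Hence $\eta|z_j|\le\sqrt{q\Lambda}\le1$.
\end{proof}

\begin{lemma}[\textbf{One Phase}]\label{lem:phase}
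Throughout a phase that begins with $r$ unread indices,
\[
\norm s_\infty\le6\sqrt{r\Lambda}\,\big(4+\log(n/r)\big).
\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum_j\cosh(\eta s_j)$, which equals $d$ at the start of the phase. For $|b|\le1$ we have $e^b\le1+b+b^2$, and hence
\[
\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a .
\]
Apply this with $a=\eta s_j$ and $b=\eta Y_iz_j$, as Lemma~\ref{lem:step} permits. After one step, the potential is at most
\[
\Phi+\eta Y_i\Big\langle\sum_j\sinh(\eta s_j)X_j,\ v\Big\rangle+\eta^2\Phi\sum_jw_jz_j^2\le(1+8\eta^2)\Phi ,
\]
because the inner product vanishes. Thus $\Phi\le de^{8\eta^2r}\le de^{\Lambda}$ throughout the phase.

Now consider one step and one column $j$. If $j\in J$, then $z_j=0$ and $s_j$ does not change. If $j\notin J$, then at least $k+1\ge qr$ entries of $s$ have absolute value at least $|s_j|$. Hence $qr\,e^{\eta|s_j|}/2\le\Phi$. Since $\Lambda\ge\max\{1,\log(d/(qn))\}$, before the step we have
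\[
\eta|s_j|\le\Lambda+\log\frac{2d}{qr}\le3\Lambda+\log\frac nr .
\]
The step increases $\eta|s_j|$ by at most $1\le\Lambda$. By induction, $\eta\norm s_\infty\le\Lambda(4+\log(n/r))$ at all times. Substituting the value of $\eta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
The vector $v-e_i$ is supported on $U\setminus\{i\}$. So a step changes neither $p_i$ nor any prediction at an index read earlier. The stopping rule gives $|U|<1/q$.

A step adds $Y_ie_i$ to $Y^\circ$, and therefore adds $Y_iv$ to $Y^\circ-p$. It follows that $X^\top(Y^\circ-p)$ is the sum of the final vectors $s$ of all phases. Phase $a=0,1,\dots$ begins with $r\le n2^{-a}$, and the function $r\mapsto\sqrt r\,(4+\log(n/r))$ increases on $(0,n]$. By Lemma~\ref{lem:phase},
\[
\norm{X^\top(Y^\circ-p)}_\infty\le6\sqrt{n\Lambda}\sum_{a\ge0}2^{-a/2}(4+a\log2)\le120\sqrt{n\Lambda}.
\]

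Since $v\perp p$, a step increases $\norm p^2$ by exactly $2Y_ip_i+Y_i^2\norm{v-e_i}^2$. It increases $\inn p{Y^\circ}$ by exactly $Y_ip_i$. So $\norm p^2-2\inn p{Y^\circ}$ starts at zero and grows by at most $24q$ in each of at most $n$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:energy}: Estimation Error}

In this subsection $t=4L$, so that $e^{-t}\le\delta/1000$.

\begin{lemma}[\textbf{Error of the Balanced Estimator}]\label{lem:B}
For every fixed design, with $\ell$ as in \eqref{eq:par} and with probability at least $1-3e^{-t}$,
\[
\big|B(X,Y)-\norm\mu^2\big|\le C\big(\norm\mu\sqrt L+L+R\sqrt{n\ell}\big).
\]
\end{lemma}

\begin{proof}
We first check the hypotheses of Theorem~\ref{thm:balance} with $\Lambda=5\ell$. Since $\ell\ge1$, we have $q\le1/24$ and $q\Lambda\le5/24$. Since also $L/R^2\ge1$, we have $1/q\le24\ell L/R^2$. Hence
$\log(e+d/(qn))\le\log(24\ell)+\ell\le5\ell$.

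Let $p$ and $U$ denote the final values. Expanding $Y=\mu+\xi$ gives
\begin{equation}\label{eq:decomp}
\inn pY-\norm\mu^2=-\norm{\mu_U}^2-\inn{X^\top(Y^\circ-p)}\beta+\inn\xi{\mu^\circ+p}.
\end{equation}
We have $|\mu_i|\le R\le1$ and $|U|\le\min\{n,1/q\}$. Therefore
\[
\norm{\mu_U}^2\le24L+R^2\min\{n,24\ell\}\le24L+R\sqrt{24n\ell}.
\]
By Theorem~\ref{thm:balance}, the second term of \eqref{eq:decomp} has absolute value at most $120R\sqrt{5n\ell}$. It remains to bound the third.

List the indices as $i_1,\dots,i_n$: first those that are read, in the order of reading, and then those of $U$ in increasing order. The number of indices read depends only on $n$ and $q$. Let $\mathcal G_a$ be the $\sigma$-field generated by $Y_{i_1},\dots,Y_{i_a}$, so that $i_a$ is $\mathcal G_{a-1}$-measurable. The event $\{i_1=j_1,\dots,i_a=j_a\}$ depends only on $Y_{j_1},\dots,Y_{j_{a-1}}$. By independence, on this event the conditional law of $Y_{i_a}$ given $\mathcal G_{a-1}$ is the law of $Y_{j_a}$.

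Call a random vector $b\in\R^n$ \emph{predictable} if $b_{i_a}$ is $\mathcal G_{a-1}$-measurable for every $a$. For such $b$ and a fixed $\lambda\in\R$, Hoeffding's bound shows that the partial products of $\exp(\lambda b_{i_a}\xi_{i_a}-\lambda^2b_{i_a}^2/2)$ form a supermartingale. By Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:mart}
\lambda\inn b\xi\le\lambda^2\norm b^2/2+t .
\end{equation}
Each prediction is final before its response is read, so $p$, $p^\circ$ and $\mu^\circ$ are predictable.

Apply \eqref{eq:mart} with $b=p^\circ$ and $\lambda=1/4$. This gives $\inn{p^\circ}\xi\le\norm p^2/8+4t$. By Theorem~\ref{thm:balance},
\[
\norm p^2\le2\inn p{\mu^\circ}+2\inn{p^\circ}\xi+24qn
\le\big(\tfrac14\norm p^2+4\norm\mu^2\big)+\big(\tfrac14\norm p^2+8t\big)+24qn .
\]
Thus $\norm p^2\le8\norm\mu^2+16t+48qn$, and
\[
\norm{\mu^\circ+p}^2\le W:=18\norm\mu^2+32t+96qn .
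\]
The number $W$ is deterministic. Apply \eqref{eq:mart} twice more, with $b=\mu^\circ+p$ and $\lambda=\pm\sqrt{2t/W}$. On the intersection of the three events,
\[
|\inn\xi{\mu^\circ+p}|\le\sqrt{2tW}\le C\big(\norm\mu\sqrt L+L+R\sqrt n\big),
\]
where the last step uses $qL\le R^2$. Substituting in \eqref{eq:decomp} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
We begin with the first part. If $dL\ge R^2n$, it follows from Lemma~\ref{lem:B}, because $\log(e+a)\le2\log(1+a)$ for $a\ge1$.

Suppose that $dL<R^2n$. Then $n\psi(n)\ge\sqrt{dL/2}$. Let $\Gamma$ be the diagonal matrix with entries $1/(1-H_{ii})$ on $I$ and zero elsewhere, and put $A=\Gamma(H-\operatorname{diag}H)$. Then
\[
T=Y^\top AY+B(X',Y').
\]
The matrix $A$ has zero diagonal. Both $H$ and $\operatorname{diag}H$ are symmetric with spectrum in $[0,1]$, so $\norm A_{\rm op}\le2$. Also $\norm A_F^2\le4\norm H_F^2\le4d$. Since $H\mu=\mu$, we have $A\mu=\mu_I$. Hence
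\[
Y^\top AY-\norm{\mu_I}^2=\inn\xi{(A+A^\top)\mu}+\xi^\top A\xi .
\]
Here $\norm{(A+A^\top)\mu}\le4\norm\mu$. By the Hoeffding and Hanson--Wright inequalities, with probability at least $1-4e^{-t}$ the right side has absolute value at most $C(\norm\mu\sqrt L+\sqrt{dL}+L)$.

Since $\operatorname{tr}H\le d$, the number $n'$ of rows outside $I$ is at most $2d$. If $n'=0$, we are done. Otherwise,
\[
R^2n'\log\Big(e+\frac{dL}{R^2n'}\Big)\le R^2n'+dL\le3dL .
\]
The set $I$ depends only on $X$, so Lemma~\ref{lem:B} applies to $(X',Y')$. It shows that $B(X',Y')$ is within $C(\norm\mu\sqrt L+L+\sqrt{dL})$ of $\norm\mu^2-\norm{\mu_I}^2$. Adding the two errors proves the first part, with failure probability at most $7e^{-t}\le\delta/20$.

For the second part, apply the first part conditionally on $X$. The variables $\mu_i^2$ are independent and identically distributed in $[0,1]$, with mean $Q$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
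\[
\big|\norm\mu^2/n-Q\big|\le C\big(\sqrt{QL/n}+L/n\big).
\]
On this event $\norm\mu^2\le2nQ+CL$. Substituting this in the first part and dividing by $n$ completes the proof.
\end{proof}

\end{document}
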